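# Convergence Time of Markov Approximation for Utility Maximization in Bounded-Degree CSMA Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Liew, Shao, and Kai proved that their stochastic primal-dual algorithm, run over CSMA, converges to the optimum of the log–sum–exp approximated utility maximization problem. Their theorem assumes bounded iterates, needs update intervals that tend to infinity, and gives no rate. We show that boundedness is automatic, and that constant intervals suffice when the step sizes are nonincreasing. We then bound the convergence time from both sides, assuming bounded conflict degrees, route lengths, and routes per link, and strongly concave utilities of bounded slope. Let $r(\eta)$ be the smallest component size to which every bipartite induced subgraph of the conflict graph can be reduced by deleting a fraction $\eta$ of its vertices. With one network-independent choice of step sizes and a bounded initial state, the mean-square error per link at time $t$ is $O(\eta\log(1/\eta))+e^{O(r(\eta))}t^{-1/4}$. Conversely, when $r(\eta)$ is large, some subnetwork with suitable utilities and initial state keeps a constant error until time $e^{r(\eta)}$, for all deterministic update intervals and step sizes at most one. This characterizes the hereditary bounded-degree classes on which the worst-case convergence time is bounded, and those on which it is polynomial. It is bounded on geometric networks of bounded density, although CSMA can mix superpolynomially slowly there.**

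***Index Terms*—Convergence time, CSMA, distributed algorithms, fragmentability, Markov approximation, primal-dual algorithms.**

## I. Introduction

Utility maximization in a wireless network contains a hard combinatorial subproblem: choosing a maximum weight independent set of links. The Markov approximation framework of Chen, Liew, Shao, and Kai [1], which builds on the adaptive CSMA of Jiang and Walrand [2], smooths this subproblem by a log–sum–exp function and hands it to a reversible Markov chain. Links adjust prices using their measured throughput, and users adjust rates using the prices. The central convergence result of the framework [1, Th. 2] says that this loop reaches the smoothed optimum with probability 1.

That theorem has two limitations: (i) it assumes that rates and prices stay bounded, and its hypotheses force the update intervals to grow without bound; (ii) it gives no convergence time, and its proof rests on a mixing estimate that is exponential in the number of links.

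For dual algorithms, (i) is largely understood. Liu *et al.* [3] allow fixed intervals when prices are clipped. Jiang *et al.* [4] bound the prices, using intervals that grow with time or are exponential in the network size. Limitation (ii) is harder, because CSMA mixes slowly even on a square torus [5]. Guarantees that scale well have been obtained by lowering the load [6], freezing selected links [7], periodically silencing the network [8], or accepting the error of a Bethe approximation [9].

Does the unmodified algorithm need its Markov chain to mix? If not, which property of the network sets its convergence time? We answer these questions as follows.

1) We remove the boundedness assumption from [1, Th. 2], and allow constant update intervals with nonincreasing step sizes (Theorem 1).
2) For locally bounded networks and strongly concave utilities, we bound the mean-square error per link of the last iterate. The network size enters only through a fragmentation number of the conflict graph (Theorem 2).
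3) We show that exponential dependence on this number is necessary, in the worst case over subnetworks, utilities, and initial states (Theorem 3).
4) We deduce exactly which hereditary classes of bounded-degree conflict graphs have bounded, or polynomial, worst-case convergence time (Corollary 1).

Section II develops a substitute for mixing, and Section III applies it to the primal-dual algorithm. Section IV treats three families of networks, and Section V concludes. The longer proofs are in the Appendix.

## II. Markov Approximation Without Mixing

### A. Settings

Let $G$ be a conflict graph on a set $L$ of $n$ unit-capacity links, with maximum degree at most $D\ge1$. Its independent sets form the configuration space $\mathcal F$. For $X\subseteq L$ and $x\in\mathbb R^L$, write $x(X)=\sum_{l\in X}x_l$. Let $\partial X$ be the set of vertices outside $X$ that have a neighbor in $X$. We identify vertex sets with induced subgraphs, and $\|\cdot\|$ is the Euclidean norm.

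In CSMA with parameter $\theta\in\mathbb R^L$, an active link stops at rate 1. An idle link $l$ with no active neighbor starts at rate $e^{\theta_l}$. The chain is reversible, with stationary distribution

$$\pi_\theta(f)=\frac{e^{\theta(f)}}{\sum_{g\in\mathcal F}e^{\theta(g)}}.$$

For a distribution $p$ on $\mathcal F$, let $\mu[p]_l=\sum_{f\ni l}p(f)$ be the throughput of link $l$. Put $\mu(\theta)=\mu[\pi_\theta]$.

### B. Fragmentation

For $0<\eta\le1/4$, let $r_G(\eta)$ be the least integer $r\ge1$ with the following property. From every bipartite induced subgraph $H$ of $G$, one can delete at most $\eta|H|$ vertices so that each remaining component has at most $r$ vertices.

This is the notion of fragmentability [14], imposed only on bipartite induced subgraphs. Always $r_G(\eta)\le n$. We write $\omega(\eta)=\eta\log(1/\eta)$.

### C. Approximate Detailed Balance

Call $(I,l)$ a *transition pair* if $l\notin I$ and $I+l:=I\cup\{l\}\in\mathcal F$. We measure how far $p$ is from detailed balance by

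$$J_\theta(p)=\sum_{(I,l)}\left|e^{\theta_l}p(I)-p(I+l)\right|.$$

A primal-dual method relies on the monotonicity of $\theta\mapsto\mu(\theta)$. The first lemma shows that monotonicity survives, approximately, when $\pi_\theta$ is replaced by any distribution with small $J_\theta(p)/n$. Such a distribution may be nearly singular with respect to $\pi_\theta$.

*Lemma 1:* For $b>0$ there are $c,C>0$, depending only on $D$ and $b$, such that for all $\theta,\theta'\in[0,b]^L$, all $\eta\in(0,1/4]$, and all distributions $p$,

$$(\theta-\theta')\cdot(\mu[p]-\mu(\theta'))\ge c\|\theta-\theta'\|^2-Cn\,\omega(\eta)-e^{Cr_G(\eta)}J_\theta(p).\tag{1}$$

The second lemma shows that $J_\theta/n$ becomes small on average in a time independent of $n$, even when the parameters react to the chain.

*Lemma 2:* Run CSMA from any configuration, with piecewise constant parameters $\theta(t)\in[0,b]^L$ determined by the past. Suppose that $\|\theta(t)-\theta\|_\infty\le\rho$ on $[0,\tau]$ for a deterministic $\theta\in[0,b]^L$. Let $p_t$ be the law of the configuration $f(t)$. Then

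$$\int_0^\tau J_\theta(p_t)\,dt\le Cn(\sqrt\tau+\rho\tau),\tag{2}$$

where $C$ depends only on $b$.

Appendices A and B contain the proofs.

## III. Utility Maximization in CSMA Networks

### A. Settings

Each user $s\in S$ has a nonempty route, and $R$ is the 0–1 link-user incidence matrix. As in [1], each utility $U_s$ is twice differentiable, increasing, and strictly concave on $[0,\infty)$, with $U_s'(0)<\infty$. For fixed $\beta>0$, the approximated problem is

$$\mathbf{MP\text{-}MA}:\quad\max_{z\ge0,\;p}\ \sum_sU_s(z_s)-\frac1\beta\sum_fp(f)\log p(f)\quad\text{s.t.}\quad Rz\le\mu[p].$$

The original problem $\mathbf{MP}$ omits the entropy term.

By strict concavity and Slater's condition, there are unique optimal rates $\hat z$ and prices $\hat\lambda$, and the optimal $p$ is $\pi_{\beta\hat\lambda}$. With $\hat\mu=\mu(\beta\hat\lambda)$, the KKT conditions give, for all $z,\lambda\ge0$,

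$$(z-\hat z)\cdot(U'(\hat z)-R^T\hat\lambda)\le0,\qquad(\lambda-\hat\lambda)\cdot(R\hat z-\hat\mu)\le0.\tag{3}$$

An *update rule* is a deterministic sequence of step sizes $\epsilon_m>0$ and intervals $T_m>0$, $m\ge0$. Put $t_m=\sum_{i<m}T_i$. During $[t_m,t_{m+1})$, CSMA runs with parameter $\beta\lambda(m)$, and link $l$ records the fraction $\bar\mu_l(m)$ of time for which it is active. The algorithm of [1, eq. (26)] is

$$\begin{aligned}\lambda(m+1)&=\left[\lambda(m)+\epsilon_m\big(Rz(m)-\bar\mu(m)\big)\right]^+,\\ z(m+1)&=\left[z(m)+\epsilon_m\big(U'(z(m))-R^T\lambda(m)\big)\right]^+.\end{aligned}\tag{4}$$

Its error per link is

$$v(m)=\frac1n\left(\|z(m)-\hat z\|^2+\|\lambda(m)-\hat\lambda\|^2\right).$$

A network with a deterministic initial state is a *$(D,u)$-instance* if:

1) $D$ bounds the degrees of $G$, the route lengths, and the number of routes through each link;
2) $u\ge1$, and all $U_s'(0)$, $z_s(0)$, and $\lambda_l(0)$ lie in $[0,u]$.

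The initial configuration is arbitrary. Every network is such an instance for some $D$ and $u$. If also $U_s''\le-\kappa<0$ on $[0,4u]$ for all $s$, we call it a *$(D,u,\kappa)$-instance*.

### B. Convergence Without a Boundedness Assumption

*Theorem 1:*

a) On a $(D,u)$-instance with all $\epsilon_m\le1$, every sample path satisfies $z_s(m)\le4u$ and $\lambda_l(m)\le13Du$ for all $s,l,m$.

b) Suppose that $T_m$ is nondecreasing, $\sum\epsilon_m=\infty$, and $\sum\epsilon_m^2<\infty$. Suppose also that $T_m\to\infty$ or that $\epsilon_m$ is nonincreasing. Then, on every network, $(z(m),\lambda(m))\to(\hat z,\hat\lambda)$ with probability 1.

See Appendix C for the proof.

*Remarks:* In [1, Th. 2], the first three conditions of b) are accompanied by boundedness of the iterates and by $\sum\epsilon_m/T_m<\infty$. The latter forces $T_m\to\infty$, so Theorem 1 contains that result.

### C. Convergence Time

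*Theorem 2:* Consider a $(D,u,\kappa)$-instance. Let $T_m=1$, and let $\epsilon_m\in(0,1]$ be nonincreasing with $\epsilon_{\lfloor m/2\rfloor}\le2\epsilon_m$. There are $c,C>0$, depending only on $D,u,\kappa,\beta$, such that for all $m$ and all $\eta\in(0,1/4]$,

$$E\,v(m)\le Ce^{-cm\epsilon_m}+C\,\omega(\eta)+e^{Cr_G(\eta)}\epsilon_m^{1/3}.\tag{5}$$

In particular, the *standard rule* $T_m=1$, $\epsilon_m=(m+1)^{-3/4}$ gives

$$E\,v(m)\le C\,\omega(\eta)+e^{Cr_G(\eta)}(m+1)^{-1/4}.\tag{6}$$

This is also proved in Appendix C.

*Remarks:* (i) The algorithm does not use $\eta$, $n$, or any partition of the network, and $\beta$ may be any positive constant.

(ii) The entropy term lies in $[0,(n\log2)/\beta]$, and $|S|\le Dn$. Hence, if $\mathrm{OPT}$ is the value of $\mathbf{MP}$,

$$\frac1nE\Big|\sum_sU_s(z_s(m))-\mathrm{OPT}\Big|\le\frac{\log2}\beta+u\sqrt{D\,E\,v(m)}.$$

(iii) A constant step size $\epsilon$ is allowed in (5). By Theorem 1a), the traffic offered to a link over any run of periods then exceeds its service by at most $13Du/\epsilon$.

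The next theorem shows that the exponential factor in (5) is necessary.

*Theorem 3:* For all $D$, $\beta>0$, and $\eta\in(0,1/4]$, there are $u,\kappa,r_0$ with the following property. Let $G$ have maximum degree at most $D$, with $r_G(\eta)\ge r_0$. Then some induced subgraph of $G$ carries a single-hop $(D,u,\kappa)$-instance on which every update rule with $\epsilon_m\le1$ satisfies

$$E\,v(m)\ge\frac1{7D^2}\qquad\text{whenever }t_m\le e^{r_G(\eta)}.\tag{7}$$

Appendix D gives the proof.

Define the convergence time $t_{\rm conv}(\delta)$ as the least $t_m$ such that $E\,v(m')\le\delta$ for all $m'\ge m$, or $\infty$ if there is none. A graph class is *hereditary* if it is closed under induced subgraphs, that is, under the departure of links.

*Corollary 1:* Fix $\beta>0$, a hereditary class $\mathcal G$ of maximum degree at most $D$, and a nondecreasing function $\varphi\ge1$. The following are equivalent.

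1) For every $\eta\in(0,1/4]$, we have $r_G(\eta)=O(\varphi(|G|))$ on $\mathcal G$.
2) For all $u,\kappa,\delta$, the standard rule gives $t_{\rm conv}(\delta)\le e^{O(\varphi(n))}$ on all $(D,u,\kappa)$-instances with conflict graph in $\mathcal G$.
3) The bound in 2) holds when each instance may use its own update rule with $\epsilon_m\le1$.

*Proof:* For 1)⇒2), choose $\eta$ in (6) so that $C\omega(\eta)\le\delta/2$. The implication 2)⇒3) is immediate. For 3)⇒1), take $u,\kappa,r_0$ from Theorem 3 and $\delta=1/(8D^2)$. If $G\in\mathcal G$ and $r_G(\eta)\ge r_0$, the resulting instance has its graph in $\mathcal G$ and has at most $|G|$ links. Thus $e^{r_G(\eta)}\le t_{\rm conv}(\delta)\le e^{O(\varphi(|G|))}$. ■

Taking $\varphi=1$ characterizes convergence in time independent of the network size. Taking $\varphi(n)=1+\log n$ characterizes convergence in polynomial time.

### D. Discussions

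Our results relate to earlier work in three ways.

First, the convergence proofs in [1], [3], and [4] average over the stationary distribution of the whole chain. The size-independent delay results in [7] and [8] concern modified protocols. Lotfinezhad and Marbach [8] also argued, by a mean-field analysis on lattices and tori, that good schedules appear long before mixing. We know of no earlier size-independent convergence bound for the unmodified algorithm at arbitrary $\beta$, and of no characterization like Corollary 1.

Second, optimization by slowly mixing chains has been studied for fixed weights. The entropy argument behind Lemma 2 goes back to Holley [10]. It underlies the locally stationary distributions of Liu *et al.* [11]; see also [12]. The closest recent result is that of Skachkov and Dorn [13]. They show that on minor-free graphs, the Metropolis process visits a near-optimal independent set within $O(n^2)$ single-vertex proposals, at any fixed accuracy. Their theorem needs no degree bound and is not implied by ours. Here the weights respond to the chain, and we control the last iterate of a multihop optimization.

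Third, several tools are borrowed. Splitting the symmetric difference of two solutions into small pieces comes from the analysis of local search [15], [16]. Exchanging its components between two samples, and routing such exchanges through single transitions, go back to [17] and [18]. Lemma 1 combines these ideas. The quadratic Lyapunov function is that of [1]. The lower bound uses cluster counting on bipartite expanders [19], [20] and standard couplings of particle systems [21].

## IV. Three Cases

The networks below are $(D,u,\kappa)$-instances with $D$ and $\beta$ fixed. In the first two cases, $u$ and $\kappa$ are also fixed and the standard rule is used.

### A. Case 1: Geometric Networks

Suppose that links are points of $\mathbb R^d$, that conflicts occur only within distance 1, and that each cube of the unit grid holds at most $N_0$ links. Let $k=\lceil d/\eta\rceil$. Given a subgraph, delete in each coordinate the least populated residue class, modulo $k$, of unit slabs. This shows that $r_G(\eta)\le N_0k^d$.

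Take $\eta$ to be a large constant times $(\log m)^{-1/d}$ in (6). Then, uniformly in $n$,

$$E\,v(m)=O\big((\log m)^{-1/d}\log\log m\big).$$

Square tori, folded flat, belong to this family. On even tori, CSMA with a large fixed parameter has superpolynomial mixing time [5].

### B. Case 2: Primary Interference

Suppose that two links conflict exactly when they share a node. Among any three neighbors of a link, two form a triangle with it. So every bipartite induced subgraph is a union of paths and cycles.

Deleting $\lfloor\eta N\rfloor$ evenly spaced vertices from each component of size $N>2/\eta$ gives $r_G(\eta)\le2/\eta$. The convergence time is therefore bounded over all bounded-degree topologies.

### C. Case 3: Expanding Conflict Graphs

Suppose that $G$ is bipartite and $|\partial X|\ge\alpha|X|$ whenever $|X|\le n/2$. If deleting $Z$ leaves components of size at most $n/2$, then $\alpha(n-|Z|)\le D|Z|$. Hence $r_G(\eta)>n/2$ for $\eta<\alpha/(D+\alpha)$. For large $n$, Theorem 3 gives a subnetwork and an instance on it that need time at least $e^{n/2}$.

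## V. Conclusion

On hereditary bounded-degree classes, the worst-case convergence time of the primal-dual Markov approximation algorithm is governed by the fragmentation of bipartite induced subgraphs. It can stay bounded while the mixing time grows superpolynomially.

The error bound is an average over the network, and its constants are large. The upper and lower bounds match in the sense of Corollary 1, not instance by instance. The best rate on geometric networks and the treatment of unbounded degrees remain open.

## Appendix

### A. Proof of Lemma 1

Write $r=r_G(\eta)$, $a=\theta-\theta'$, and $\pi'=\pi_{\theta'}$. Steps 1–3 prove (1) without the quadratic term, and Step 4 restores it.

*Step 1: Exchanges.* For $f,g\in\mathcal F$, the graph $f\triangle g$ is bipartite. Fix a set $Z=Z(f,g)\subseteq f\triangle g$ with $|Z|\le\eta n$ whose deletion leaves components of size at most $r$. Call these components *pieces*, and let $\mathcal P(f,g)$ be their collection.

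Let $N(f,g)$ count the components of $f\triangle g$ that already have at most $r$ vertices. We may assume that $Z$ avoids them, so

$$N(f,g)\le|\mathcal P(f,g)|.\tag{8}$$

For a piece $X$, put $Y_1=f\cap\partial X$ and $Y_2=g\cap\partial X$. A vertex of $f\cap g$ has no neighbor in $f\cup g$. Hence $Y_1$ and $Y_2$ are disjoint subsets of $Z$. Define the independent sets

$$f'=\big(f\setminus(X\cup\partial X)\big)\cup(g\cap X),\qquad g'=\big(g\setminus(X\cup\partial X)\big)\cup(f\cap X).$$

Then $X$ is a component of $f'\triangle g'$. The map $(f,g,X)\mapsto(f',g',X,Y_1,Y_2)$ is injective, because $f=(f'\setminus X)\cup(g'\cap X)\cup Y_1$, and similarly for $g$.

Put

$$\nu=\eta^{|Y_1|+|Y_2|}(1-2\eta)^{|\partial X|-|Y_1|-|Y_2|},\qquad\varrho_X=\nu\,e^{\theta(f')-\theta(f)+\theta'(g')-\theta'(g)}.$$

For fixed $X$, the weights $\nu$ sum to 1 over all disjoint $Y_1,Y_2\subseteq\partial X$.

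Now let $f\sim p$ and $g\sim\pi'$ be independent. Then

$$E\sum_{X\in\mathcal P}\varrho_X=\sum_{f,g,X}\nu\,\pi'(g')\,p(f)e^{\theta(f')-\theta(f)}\le\sum_{f,g,X}\nu\,\pi'(g')p(f')+\mathcal E,$$

where

$$\mathcal E=\sum_{f,g,X}\nu\,\pi'(g')\left|p(f)e^{\theta(f')-\theta(f)}-p(f')\right|.$$

By injectivity and the normalization of $\nu$, the sum $\sum\nu\,\pi'(g')p(f')$ is at most $E\,N(f,g)$. Using (8) and $\log x\le x-1$, we obtain

$$E\sum_{X\in\mathcal P}\log\varrho_X\le\mathcal E.\tag{9}$$

*Step 2: The left side of (9).* We have

$$\log\varrho_X=-a(f\cap X)+a(g\cap X)-\theta(Y_1)-\theta'(Y_2)+\log\nu.$$

The pieces partition $(f\triangle g)\setminus Z$, and $|a_l|\le b$. Also,

$$\sum_X(|Y_1|+|Y_2|)\le D\eta n,\qquad\sum_X|\partial X|\le Dn,\qquad-\log(1-2\eta)\le4\eta.$$

Therefore

$$\sum_X\log\varrho_X\ge-a(f)+a(g)-\eta n\big(b+Db+D\log(1/\eta)+4D\big).$$

With (9), this gives

$$a\cdot(\mu[p]-\mu(\theta'))\ge-Cn\,\omega(\eta)-\mathcal E.\tag{10}$$

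*Step 3: The error $\mathcal E$.* Let $J_l$ be the part of $J_\theta(p)$ that involves link $l$. Group the terms of $\mathcal E$ by $(X,X_1,Y_1,Y_2)$, where $X_1=f\cap X$. Within a group, $f'$ depends only on $f$, and $g'$ is an injective function of $g$. Summing $\pi'(g')$ over $g$ thus gives at most 1.

Pass from $f$ to $f'$ by deleting $X_1\cup Y_1$ and then adding $X\setminus X_1$, one link at a time in a fixed order. Every intermediate set is contained in $f$ or in $f'$, so it is independent. Telescope $p(\cdot)e^{-\theta(\cdot)}$ along this path:

$$\left|p(f)e^{\theta(f')-\theta(f)}-p(f')\right|\le\sum_{(I,l)\text{ on the path}}e^{\theta(f')-\theta(I+l)}\left|e^{\theta_l}p(I)-p(I+l)\right|.$$

Since $f'\setminus(I+l)\subseteq X$ and $\theta\ge0$, each exponential prefactor is at most $e^{br}$. Each link is changed at most once, and at a given step $I$ determines $f$. So the group contributes at most

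$$\nu\,e^{br}\sum_{l\in X\cup\partial X}J_l.$$

Summation over $Y_1,Y_2$ removes $\nu$, and there are at most $2^r$ choices of $X_1$. A connected set $X$ with $|X|\le r$ and $l\in X\cup\partial X$ is the range of a lazy walk of $2(r-1)$ steps that starts at $l$ or at a neighbor of $l$. There are at most $(D+1)^{2r}$ such walks. Hence

$$\mathcal E\le\big(2e^b(D+1)^2\big)^rJ_\theta(p).\tag{11}$$

*Step 4: Strong monotonicity.* Let $x\in\mathbb R^L$, and let $f\sim\pi_\vartheta$ with $\vartheta\in[0,b]^L$. Some class $Q$ of a proper $(D+1)$-coloring has $\sum_{l\in Q}x_l^2\ge\|x\|^2/(D+1)$.

Given $f\setminus Q$, the links of $Q$ with no active neighbor are independent Bernoulli variables, each of variance at least $e^{-b}/4$. Any link is idle with conditional probability at least $(1+e^b)^{-1}$, given all the others. So a link has no active neighbor with probability at least $(1+e^b)^{-D}$. Consequently,

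$$\operatorname{Var}x(f)\ge c_1\|x\|^2,\qquad c_1=\frac{e^{-b}}{4(D+1)(1+e^b)^D}.$$

The Jacobian of $\mu$ is the covariance matrix of $f$, so $\mu$ is $c_1$-strongly monotone on $[0,b]^L$. With $\theta''=(\theta+\theta')/2$,

$$a\cdot(\mu[p]-\mu(\theta'))=2(\theta-\theta'')\cdot(\mu[p]-\mu(\theta''))+2(\theta''-\theta')\cdot(\mu(\theta'')-\mu(\theta')).$$

Apply (10) and (11), with $\theta''$ in place of $\theta'$, to the first term. The second term is at least $c_1\|a\|^2/2$. This proves (1). ■

### B. Proof of Lemma 2

For each transition pair, put

$$x=e^{\theta_l}p_t(I),\qquad y=p_t(I+l),\qquad F=E\big[e^{\theta_l(t)}\mathbf 1\{f(t)=I\}\big].$$

The net probability flow from $I$ to $I+l$ is $F-y$. With sums taken over transition pairs,

$$|\log(F/x)|\le\rho,\qquad\sum|F-x|\le e^b\rho n,\qquad\sum(F+y)\le e^bn.$$

All rates lie in $[1,e^b]$, so $p_t$ is Lipschitz in $t$ and has full support for $t>0$. The relative entropy $\Psi(t)=\sum_fp_t(f)\log(p_t(f)/\pi_\theta(f))$ is therefore continuous, and locally Lipschitz for $t>0$. It satisfies $0\le\Psi\le n\log(1+e^b)$.

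Let $\Delta(t)=\sum|F-y|$. We use $(F-y)\log(F/y)\ge2(F-y)^2/(F+y)$ and the Cauchy–Schwarz inequality. For almost every $t$,

$$\begin{aligned}\Psi'(t)&=\sum(F-y)\log\frac yx=-\sum(F-y)\log\frac Fy+\sum(F-y)\log\frac Fx\\&\le-\frac{2\Delta^2}{e^bn}+\rho\Delta\le-\frac{\Delta^2}{e^bn}+\frac{\rho^2e^bn}4.\end{aligned}$$

Integration gives $\int_0^\tau\Delta^2\,dt\le Cn^2(1+\rho^2\tau)$. Hence $\int_0^\tau\Delta\,dt\le Cn(\sqrt\tau+\rho\tau)$. Finally, $J_\theta(p_t)\le\Delta(t)+e^b\rho n$. ■

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1a):* Fix a user $s$ and a link $l$ on its route, and put $x=[u-\lambda_l]^+\in[0,u]$. One update raises $z_s$ by at most $\epsilon_mx$.

If $z_s\ge u+1$, then $\lambda_l$ rises by at least $\epsilon_mu$. So $x$ falls by at least $\epsilon_mx$, and $z_s+x$ does not increase. If $z_s<u+1$, the next value of $z_s+x$ is at most $3u+1$. Initially $z_s+x\le2u$, so $z_s\le3u+1\le4u$ always.

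Now fix a link $l$ and put $y=(Rz)_l\le4Du$. One update raises $\lambda_l$ by at most $\epsilon_my$.

If $\lambda_l\ge5u$, each user of $l$ has next rate at most $[z_s-4u\epsilon_m]^+\le(1-\epsilon_m)z_s$. So $\lambda_l+y$ does not increase. Otherwise its next value is at most $5u+8Du\le13Du$. Its initial value also obeys this bound. ■

We have $\hat z_s\le1$. If $\hat\lambda_l>0$, then $(R\hat z)_l=\hat\mu_l>0$, so some user $s$ of $l$ has positive rate and $\hat\lambda_l\le U_s'(\hat z_s)\le u$. Lemmas 1 and 2 therefore apply with $b=13\beta Du$.

Below, $C$ depends only on $D,u,\beta$. Write $r=r_G(\eta)$, and let $\mathcal H_m$ be the history up to time $t_m$. Lemma 1 gives $c_0\in(0,1/2]$, depending only on $D,u,\beta$, such that for $\lambda\in[0,13Du]^L$,

$$(\lambda-\hat\lambda)\cdot(\mu[p]-\hat\mu)\ge c_0\|\lambda-\hat\lambda\|^2-Cn\,\omega(\eta)-e^{Cr}J_{\beta\lambda}(p).\tag{12}$$

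We use concavity in the form

$$(x-y)(U_s'(y)-U_s'(x))\ge\kappa\big((x-y)^2-\zeta\big),\qquad x,y\in[0,4u].\tag{13}$$

On a $(D,u,\kappa)$-instance, this holds with $\zeta=0$. On any fixed network, strict concavity and compactness provide a suitable $\kappa>0$ for each $\zeta>0$. The left side is nonnegative, so we may decrease $\kappa$ and assume $\kappa\le c_0$.

*Lemma 3:* Assume (13) and $\epsilon_i\le1$ for all $i$. For the block of periods $i=m,\dots,m+k-1$, put $h=\sum\epsilon_i$, $\tau=\sum T_i$, and $\gamma=\max\epsilon_i/T_i$. Then $|v(m+k)-v(m)|\le Ch$, and

$$E[v(m+k)\mid\mathcal H_m]\le(1-\kappa h)v(m)+Ch\big(h+\kappa\zeta+\omega(\eta)\big)+e^{Cr}\gamma(\sqrt\tau+h\tau).\tag{14}$$

We first deduce the theorems and then prove the lemma.

*Proof of Theorem 2:* Fix $m$, and put $\epsilon=\epsilon_m$, $k=\lceil\epsilon^{-2/3}\rceil$, and $q=\lfloor m/(2k)\rfloor$. Consider the last $q$ blocks of length $k$ before $m$. Their step sizes lie in $[\epsilon,2\epsilon]$. In each block,

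$$k\epsilon\le h\le2k\epsilon\le4\epsilon^{1/3},\qquad\gamma(\sqrt\tau+h\tau)\le10k\epsilon^{4/3}.$$

By (14) with $\zeta=0$, a block starting at $i$ satisfies

$$E\,v(i+k)\le(1-\kappa k\epsilon)E\,v(i)+k\epsilon\big(C\omega(\eta)+e^{Cr}\epsilon^{1/3}\big).$$

Here $\kappa k\epsilon\le1$ and $v\le C$. Iteration gives

$$E\,v(m)\le Ce^{-\kappa qk\epsilon}+\kappa^{-1}\big(C\omega(\eta)+e^{Cr}\epsilon^{1/3}\big).$$

Since $qk\epsilon\ge m\epsilon/2-2$, this proves (5). The standard rule satisfies the hypotheses. Under it, the first term of (5) can be absorbed into the third, which gives (6). ■

*Proof of Theorem 1b):* Only finitely many step sizes exceed 1, and after those steps the iterates have a deterministic bound. By restarting there with a larger $u$, we may assume $\epsilon_m\le1$.

Fix $\zeta>0$ and a corresponding $\kappa$. In (14), use $r\le n$ and let $\eta\to0$. Divide the periods into blocks of a fixed length $k$, with parameters $h_j,\tau_j,\gamma_j$, and put $v_j=v(jk)$. Then $\sum h_j=\infty$ and $\sum h_j^2<\infty$.

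If $T_m\to\infty$, take $k=1$. The last term of (14) is then $e^{Cn}h_j(\tau_j^{-1/2}+h_j)=o(h_j)$.

Otherwise $T_m$ is bounded and $\epsilon_m/T_m$ is nonincreasing. Choose $k$ so that $e^{Cn}(kT_0)^{-1/2}\le\kappa\zeta$. Since $\gamma_{j+1}\tau_j\le h_j$,

$$\gamma_j(\sqrt{\tau_j}+h_j\tau_j)\le h_j(\tau_j^{-1/2}+h_j)+(\gamma_j-\gamma_{j+1})(\sqrt{\tau_j}+h_j\tau_j).$$

The last term is summable, because $h_j$ and $\tau_j$ are bounded.

In both cases, the martingale differences $v_{j+1}-E[v_{j+1}\mid\mathcal H_{jk}]$ are bounded by $Ch_j$, so their series converges almost surely. For all large $j$ we therefore have

$$v_{j+1}\le(1-\kappa h_j)v_j+C\kappa\zeta h_j+\xi_j,$$

where $\sum\xi_j$ converges almost surely. Put $\Xi_j=\sum_{i\ge j}\xi_i$, which tends to 0. Then

$$v_{j+1}+\Xi_{j+1}\le(1-\kappa h_j)(v_j+\Xi_j)+\kappa h_j(C\zeta+\Xi_j).$$

Since $\sum h_j=\infty$, it follows that $\limsup v_j\le C\zeta$. Within block $j$, the error changes by at most $Ch_j\to0$. Thus $\limsup v(m)\le C\zeta$ almost surely. The constant $C$ does not depend on $\zeta$, so we finish by letting $\zeta\to0$ along a sequence. ■

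*Proof of Lemma 3:* Projection is nonexpansive, and all drift coordinates in (4) are bounded by $C$. Expand the squares and subtract the two nonpositive expressions in (3). The terms involving $R$ cancel, and (13) gives

$$nv(i+1)\le nv(i)-2\kappa\epsilon_i\|z(i)-\hat z\|^2-2\epsilon_i(\lambda(i)-\hat\lambda)\cdot(\bar\mu(i)-\hat\mu)+Cn\epsilon_i(\epsilon_i+\kappa\zeta).$$

Each coordinate moves by at most $Ch$ within the block, which proves the first assertion. It also lets us replace $z(i),\lambda(i)$ by $z(m),\lambda(m)$ when summing:

$$\begin{aligned}nv(m+k)\le{}&nv(m)-2\kappa h\|z(m)-\hat z\|^2+Cnh(h+\kappa\zeta)\\&-2\sum_i\epsilon_i(\lambda(m)-\hat\lambda)\cdot(\bar\mu(i)-\hat\mu).\end{aligned}$$

Condition on $\mathcal H_m$, and let $p_t$ be the conditional law of $f(t)$. Then $E[\bar\mu(i)\mid\mathcal H_m]=T_i^{-1}\int_{t_i}^{t_{i+1}}\mu[p_t]\,dt$. By (12), the conditional expectation of the last sum is at least

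$$c_0h\|\lambda(m)-\hat\lambda\|^2-Cnh\,\omega(\eta)-e^{Cr}\gamma\int_{t_m}^{t_{m+k}}J_{\beta\lambda(m)}(p_t)\,dt.$$

Apply Lemma 2 with $\rho=Ch$, and use $\kappa\le c_0$. ■

### D. Proof of Theorem 3

Write $r=r_G(\eta)$, $\alpha=\eta/2$, $M=\lceil e^{2r}\rceil$, and $t^*=e^r$. We take $r_0\ge D+2$. Call a nonempty bipartite graph a *$\sigma$-expander* if $|\partial X|>\alpha|X|$ whenever $1\le|X|\le\sigma$.

*Step 1: Finding an expander.* We claim that $G$ has an induced $\sigma$-expander $H$ with

$$\sigma=M,\qquad\text{or}\qquad\sigma=r-1\ \text{ and }\ |H|\le M.\tag{15}$$

Suppose that a bipartite graph cannot be reduced to components of size at most $\sigma$ by deleting at most a fraction $\alpha$ of its vertices. Repeatedly remove $X\cup\partial X$, where $1\le|X|\le\sigma$ and $|\partial X|\le\alpha|X|$ in the remaining graph. This cannot exhaust the graph, since the sets $\partial X$ would then form such a deletion. So it ends at an induced $\sigma$-expander.

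If $r_G(\alpha)>M$, this gives the first alternative. Otherwise, take a bipartite induced subgraph that cannot be reduced to component size $r-1$ by deleting at most a fraction $2\alpha$. Delete at most a fraction $\alpha$ to leave components of size at most $M$. At least one of these cannot be reduced to size $r-1$ by deleting at most a fraction $\alpha$ of its own vertices. It contains the expander required for the second alternative.

From now on, degrees and boundaries refer to $H$. Let $A,B$ be its sides. It has no isolated vertices.

*Step 2: The instance.* Put $\chi=\alpha/(2D)$ and $\Gamma=16D^3$. Choose $W\ge3$ so that

$$\beta(W\alpha/2-2)\ge\Gamma+4\log D,\qquad W\chi\ge20(1+1/\beta).\tag{16}$$

Let $w_l=W\deg(l)$ on $A$ and $w_l=W(1+\chi)\deg(l)$ on $B$. Give each link one single-hop user, with

$$U_l(x)=w_lx-x^2\quad(0\le x\le1),\qquad U_l'(x)=(w_l-2)e^{-2(x-1)/(w_l-2)}\quad(x>1).$$

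Start from $f(0)=A$, $z(0)=0$, and $\lambda(0)=w$. This is a $(D,u,\kappa)$-instance with $u=2WD$ and $\kappa=2e^{-8u}$.

Put $y_l=w_l-\lambda_l-z_l$, so that $y_l(0)=0$. While $y_l,z_l\in[0,1]$, neither projection in (4) is active, and

$$\begin{aligned}z_l(m+1)&=(1-\epsilon_m)z_l(m)+\epsilon_my_l(m),\\ y_l(m+1)&=(1-\epsilon_m)y_l(m)+\epsilon_m\bar\mu_l(m).\end{aligned}\tag{17}$$

By induction, $y_l,z_l\in[0,1]$ always. Hence $w_l-2\le\lambda_l(m)\le w_l$ for every update rule with $\epsilon_m\le1$.

Define the fixed parameter $\theta_l^*=\beta(w_l-2)$ on $A$ and $\theta_l^*=\beta w_l$ on $B$.

*Step 3: A metastable distribution.* Call two links of $B$ *partners* if they have a common neighbor. Each link has at most $D^2$ partners. The *clusters* of a configuration $f$ are the components of $f\cap B$ under this relation.

Let $q=\lfloor\sigma/(D+1)\rfloor\ge\sigma/(4D)$. Let $\Omega$ consist of the configurations whose clusters all have size at most $q$, and let $\tilde\pi$ be $\pi_{\theta^*}$ conditioned on $\Omega$.

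Take $K\subseteq B$ with $1\le|K|\le q$, and put $X=K\cup\partial K$. Then $|X|\le\sigma$. The number of edges leaving $X$ is $\deg(\partial K)-\deg(K)$, and by expansion it exceeds $\alpha|X|$. By (16),

$$\theta^*(K)-\theta^*(\partial K)\le\beta(W\chi D-W\alpha+2)|X|\le-(\Gamma+4\log D)|K|.$$

The map $f\mapsto(f\setminus K)\cup\partial K$ injects the configurations of $\Omega$ that have $K$ as a cluster into $\Omega$. So $K$ is a cluster with $\tilde\pi$-probability at most $D^{-4|K|}e^{-\Gamma|K|}$.

Walking around a spanning tree shows that at most $D^{4j}$ partner-connected sets of size $j$ contain a given link. Therefore, for $l\in B$ and $x>0$,

$$\tilde\pi(l\text{ lies in a cluster of size at least }x)\le2e^{-\Gamma x}.\tag{18}$$

*Step 4: Coupling.* Give each link independent Poisson clocks: a stop clock of rate 1, and an attempt clock of rate $a=e^{\beta u}$ with uniform marks in $[0,1]$. Under parameter $\theta$, an attempt at $l$ succeeds if no neighbor is active and the mark is at most $e^{\theta_l}/a$. Use the same clocks for three processes:

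1) the actual process $f(t)$;
2) CSMA $g(t)$ with parameter $\theta^*$, started from $\tilde\pi$;
3) a process $\tilde g(t)$ that starts at $g(0)$ and follows the same rules as $g$, except that activations leaving $\Omega$ are suppressed.

By detailed balance, $\tilde g$ is stationary with law $\tilde\pi$.

The actual parameters are at least $\theta^*$ on $A$ and at most $\theta^*$ on $B$. Every clock ring therefore preserves the inclusions $f\cap A\supseteq g\cap A$ and $f\cap B\subseteq g\cap B$. Both hold at time 0.

An activation can be suppressed only at a link of $B$ that has a partner in a cluster of size at least $q/D^2$. Since $\Gamma q/D^2\ge4\sigma$, (18) bounds the expected number of suppressions at one link before $t^*$ by $2D^2at^*e^{-4\sigma}$.

A disagreement between $g$ and $\tilde g$ at a link begins either with a suppression there, or with an attempt there while a neighbor disagrees. Put $\ell=\lceil e^2Dat^*\rceil+3$, and trace back a disagreement at $l$ that occurs by time $t^*$. Either a suppression occurred within distance $\ell$ of $l$, or attempt clocks rang in order along a walk of $\ell$ vertices ending at $l$. The second event has probability at most $(Dat^*)^\ell/\ell!\le e^{-3}$.

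Thus, for $l\in B$ and $t\le t^*$,

$$P(l\in f(t))\le2e^{-\Gamma}+e^{-3}+2D^2at^*\min\{|H|,(D+1)^\ell\}\,e^{-4\sigma}.$$

In the first case of (15), $(D+1)^\ell=\exp(O(e^r))$ while $\sigma\ge e^{2r}$. In the second case, the last term is $O(e^{-r})$. So the right side is at most $1/10$ once $r\ge r_0(D,\beta,\eta)$. By (17),

$$E\,z_l(m)\le1/10\qquad\text{for }l\in B\text{ and }t_m\le t^*.\tag{19}$$

*Step 5: The optimum favors $B$.* Let $e_H\ge|H|/2$ be the number of edges of $H$. Serving $B$ permanently is feasible, with objective value at least $W(1+\chi)e_H-|H|$.

At the optimum, $\hat z_l+\hat z_{l'}\le1$ on every edge, and the entropy term is at most $|H|/\beta$. So the optimal value is at most

$$We_H+W\chi\sum_{l\in B}\deg(l)\hat z_l+|H|/\beta.$$

Comparing the two bounds and using (16) gives $\sum_{l\in B}\deg(l)\hat z_l\ge0.9\,e_H$. Together with (19), this yields, for $t_m\le t^*$,

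$$E\sum_{l\in B}\deg(l)\big(\hat z_l-z_l(m)\big)\ge0.8\,e_H\ge0.4\,|H|.$$

By the Cauchy–Schwarz inequality, the left side is at most $D|H|\sqrt{E\,v(m)}$. Hence $E\,v(m)\ge0.16/D^2>1/(7D^2)$. ■
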